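# Quiet Transitions: How Slowly Can a Point Cloud Change Dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat Field Signatures (HFS) use the scale-transition rate $\tau=t\,\partial_t d_{\mathrm{heat}}$ to flag places where a point cloud changes dimension, for example from filament-like to surface-like. We ask whether such a change can go unflagged at every point of the cloud. Let $\tau_n$ be the infimum of $\max|\tau|$ over all transitions from heat dimension $1$ to heat dimension $2$, among clouds of any size in $\mathbb R^n$. We prove that
$$\tau_n=\exp\!\big(-n^{1/2+o(1)}\big).$$
The upper bound comes from a multiscale helix that reuses its coordinates through moving frames. The lower bound holds for arbitrary finite clouds, with no manifold, density, or sampling assumption. We also show that every heat dimension above $1$, integer or not, can be held almost constant over a long range of scales, with error $O(e^{-c\sqrt n})$. For values between $0$ and $1$ the error stays bounded below, however large the ambient dimension.

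## 1 Introduction

A geometric descriptor is easiest to interpret when it can be read in both directions. Known geometry should produce a predictable signature, and an observed signature should constrain the geometry.

For the Heat Field Signatures of Wang, Tian and Coskunuzer (2026), the first direction is a theorem. On a well-sampled $d$-manifold, the heat dimension $d_{\mathrm{heat}}$ is close to $d$ at intermediate scales. The companion channel $\tau$ is motivated by examples: a thin branch attached to a surface passes from dimension $1$ to dimension $2$, and $|\tau|$ is large while it does so. Nothing in the definition forces this response. A cloud might spread the change over so many scales that $\tau$ is negligible everywhere.

We call this a *quiet transition* and determine how quiet it can be. The answer depends on the ambient dimension, even though the objects involved are only one- and two-dimensional. Keeping $|\tau|\le\varepsilon$ at all points takes $\log^{2+o(1)}(1/\varepsilon)$ coordinates.

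Our contributions are:

- We construct **quiet transitions** from a filament to any higher dimension, with $|\tau|\le Ce^{-c\sqrt n}$ at every point.
- We prove a **universal detection bound** with the same exponent $1/2$.
- We identify the **fractional plateaus** that can be approximated arbitrarily well: all values above $1$, and none between $0$ and $1$.

## 2 Related Work

**Dimension from Gaussian smoothing.** The scale derivative of a smoothed log-density also underlies LIDL (Tempczyk et al., 2022) and FLIPD (Kamkari et al., 2024). Leung et al. (2025) prove its consistency on manifolds, and Wang et al. (2026) give a finite-sample bound. These results start from a manifold. We start from a bound on the signature alone.

**Densities and uniform measures.** Marstrand (1964) proved that a measure on $\mathbb R^n$ with positive finite $d$-densities has integer $d$, and Preiss (1987) proved that it is rectifiable. Marstrand's theorem and compactness give $\tau_n>0$ for each fixed $n$, but no rate. We know of no published estimate of this rate.

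Several of our steps have antecedents in this literature. The orthogonality between distant scales in Lemma 5(ii) is a variant of Preiss's moment estimates and of Lemma 3.2 of Tolsa (2015). Lemma 2 uses the circle-pair idea of Besicovitch (1938), and its rigidity statement for $d=1$ is covered by Bate's (2025) classification of $1$-uniform metric spaces. Pigati (2026) also passes from Gaussian averages near a plane to a rigidity problem for the heat semigroup. We measure flatness by the $\beta$-numbers of Jones (1990). The main new step is Lemma 6, which forces many independent directions within a single octave of scales.

**Helices and snowflakes.** Curves in Hilbert space with distances $|x-y|^{1/d}$ go back to Wilson (1935) and von Neumann and Schoenberg (1941). Kahane (1981) and Talagrand (1992) studied their finite-dimensional approximation in metric distortion. Our construction borrows the reuse of coordinates from Assouad (1983) and normal spirals from Nash (1954). The balance between resolution and range that produces $\sqrt n$ is familiar from rational approximation (Newman, 1964).

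## 3 Quiet Transitions

### 3.1 Overview

Let $X\subset\mathbb R^n$ be finite and let $\mu$ be a positive multiple of its counting measure. We use the length scale $r=\sqrt{2t}$ and the moments
$$W_j(x,r)=\int \Big(\frac{|x-y|}{r}\Big)^{2j}e^{-|x-y|^2/2r^2}\,d\mu(y),\qquad W=W_0 .$$
The two HFS channels are
$$d_{\mathrm{heat}}=r\,\partial_r\log W=\frac{W_1}{W_0},\qquad \tau=\tfrac12\, r\,\partial_r d_{\mathrm{heat}}=\tfrac12\Big(\frac{W_2}{W_0}-d_{\mathrm{heat}}^2\Big)-d_{\mathrm{heat}}. \tag{1}$$

**Definition.** Fix $d_*>1$. The cloud $X$ makes an *$\varepsilon$-quiet transition* to $d_*$ if there are $x_0\in X$ and scales $r_1,r_2$, in either order, such that
$$d_{\mathrm{heat}}(x_0,r_1)\le1+\varepsilon,\qquad d_{\mathrm{heat}}(x_0,r_2)\ge d_*,$$
and $|\tau(x,r)|\le\varepsilon$ for all $x\in X$ and all $r$ between $r_1$ and $r_2$. Let $\tau_n(d_*)$ be the infimum of such $\varepsilon$ over finite clouds in $\mathbb R^n$, and put $\tau_n=\tau_n(2)$.

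### 3.2 Hiding a Transition

Superimpose circular motions on a line, with about $L$ frequencies per octave. Their amplitudes set the dimension. The discreteness of the frequencies produces a ripple of period about $1/L$ in $\log r$, which Gaussian smoothing reduces to $e^{-cL}$. At this accuracy only $O(L)$ octaves interact, so $O(L^2)$ coordinates suffice.

### 3.3 Detecting a Transition

Put $L=\log(1/\varepsilon)$. A quiet transition must linger at dimension $1+\sqrt\varepsilon$. We show that the cloud is then very close to a line, and that its transverse displacement satisfies a quadratic identity.

The identity transports correlations between displacements to higher frequencies, where they are much smaller. Each octave therefore spans $L^{1-o(1)}$ directions. It also makes about $L/\log L$ separated octaves almost orthogonal. Together these give $n\ge L^{2-o(1)}$.

## 4 Results

### 4.1 Main Theorems

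**Informal statement.** A cloud cannot stop being a filament without some response in $\tau$, but the guaranteed response is only root-exponentially small in $n$.

**Theorem 1 (Slowest transition).** *For every $d_*>1$ and $a\in(0,1)$ there are $c,C>0$ such that, for all $n\ge1$,*
$$\exp\!\big(-Cn^{1/2+a}\big)\ \le\ \tau_n(d_*)\ \le\ C\exp\!\big(-c\sqrt n\big).$$

**Theorem 2 (Fractional plateaus).**

1. *For $d>1$ and small $\varepsilon$, there is a finite cloud in dimension $n\le C(d)\log^2(1/\varepsilon)$ with $|d_{\mathrm{heat}}-d|\le\varepsilon$ and $|\tau|\le\varepsilon$ at all points, for all $|\log r|\le1/\varepsilon$.*
2. *For $0<d<1$ and $\varepsilon<c(d)$, no such cloud exists in any dimension. This remains true if $|d_{\mathrm{heat}}-d|\le\varepsilon$ is required only at one point and at $r=1$.*

Appendix A gives the constructions. Appendices B and C prove the lower bounds.

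### 4.2 Discussion

Theorem 1 supports the intended reading of $\tau$ in $\mathbb R^3$. Every filament-to-surface transition produces a response above a fixed threshold somewhere, however dense the sampling. In high dimension the threshold collapses. Changes of dimension below $1$ behave differently, since Theorem 2(2) gives them a threshold independent of $n$.

The results have limits. We determine the exponent $1/2$ but leave a factor $n^{o(1)}$ in $\log(1/\tau_n)$. The constants use compactness and are not explicit. The lower bound concerns the exact derivative $\tau$, not its finite-difference approximation, and it does not cover transitions that avoid dimension $1$, such as $2\to3$.

The extremal clouds are also necessarily very large. With counting measure, $1\le W\le|X|$, so (1) gives $\log|X|\ge(d_*-1-\varepsilon)/2\varepsilon$.

## 5 Conclusion

The rate at which a filament can change its heat dimension is limited by the number of ambient directions available, and the limit is $\exp(-n^{1/2+o(1)})$. It remains open whether the $o(1)$ can be removed, and whether the same exponent governs plateaus at each fixed non-integer $d>1$.

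## References

- L. Ambrosio and P. Tilli. *Topics on Analysis in Metric Spaces.* Oxford, 2004.
- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. SMF*, 1983.
- D. Bate. A counterexample to the Hausdorff density conjecture. arXiv:2501.05920, 2025.
- A. S. Besicovitch. On the fundamental geometrical properties of linearly measurable plane sets of points II. *Math. Ann.*, 1938.
- P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 1990.
- J.-P. Kahane. Hélices et quasi-hélices. In *Mathematical Analysis and Applications, Part B*, 1981.
- H. Kamkari et al. A geometric view of data complexity. *NeurIPS*, 2024.
- K. K. Leung, R. Hosseinzadeh and G. Loaiza-Ganem. On convolutions, intrinsic dimension, and diffusion models. *TMLR*, 2025.
- J. M. Marstrand. The $(\varphi,s)$ regular subsets of $n$-space. *Trans. AMS*, 1964.
- J. Nash. $C^1$ isometric imbeddings. *Ann. Math.*, 1954.
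- J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. *Trans. AMS*, 1941.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- A. Pigati. Gaussian rigidity and width of measures, with an application to Preiss's theorem. arXiv:2610.20385, 2026.
- D. Preiss. Geometry of measures in $\mathbb R^n$. *Ann. Math.*, 1987.
- M. Talagrand. Approximating a helix in finitely many dimensions. *Ann. IHP Probab. Stat.*, 1992.
- P. Tempczyk et al. LIDL: Local intrinsic dimension estimation using approximate likelihood. *ICML*, 2022.
- X. Tolsa. Uniform measures and uniform rectifiability. *J. London Math. Soc.*, 2015. arXiv:1310.0658.
- Y. Wang, Y. Tian and B. Coskunuzer. Heat Field Signatures: From point clouds to smooth geometry. arXiv:2609.07975, 2026.

# Appendix

## A Constructing Quiet Transitions

In this section constants depend only on $d_*$, and $L$ is a large integer.

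### A.1 A Helix with Slowly Varying Dimension

Put $\chi=1/(d_*+1)$ and $q=1+1/L$, and define
$$\alpha(u)=(2-2\chi-e^{-L}|u|)_+,\qquad v(u)^2=\exp\int_{-\infty}^u\alpha .$$
For $k\in\mathbb Z$ let $\xi_k=q^k$, $v_k=v(\log\xi_k)$ and $a_k=(v_k^2-v_{k-1}^2)^{1/2}/\xi_k$. Only finitely many $a_k$ are nonzero.

Consider the helix $x\mapsto\big(x,(a_ke^{i\xi_kx})_k\big)$. With $S(y)=2(1-\cos y)/y^2$, its squared chord at parameter distance $y$ is
$$\Delta(y)=y^2\Big(1+\sum_k(v_k^2-v_{k-1}^2)S(\xi_ky)\Big)=y^2\sum_kv_k^2\big(S(\xi_ky)-S(\xi_{k+1}y)\big). \tag{2}$$
Let $\sigma(y)=|y|\,v(-\log|y|)$. The derivative of $\log\sigma$ in $\log|y|$ lies in $[\chi,1]$. Summing over dyadic ranges of frequencies, and using $S\asymp1$ on $[-1,1]$, gives
$$\sum_{\xi_k>\omega}a_k^2\le C\sigma(1/\omega)^2,\qquad \Delta\asymp\sigma^2. \tag{3}$$

Fix a scale $r=\sigma(y_0)$ with $y_0>0$. Set $\alpha_0=\alpha(-\log y_0)$ and $d_0(r)=2/(2-\alpha_0)$. Define $\Delta_0$ by the last sum in (2), with $v_k^2$ replaced by $v(-\log y_0)^2(\xi_ky_0)^{\alpha_0}$. Then
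$$\Delta_0(qy)=q^{2/d_0}\Delta_0(y),\qquad \Delta_0(y)\asymp r^2|y/y_0|^{2/d_0}.$$

It follows that $\rho^{-d_0}\int e^{-\Delta_0(y)/2\rho^2}dy$ is periodic in $\log\rho$, with period at most $1/L$. This function is holomorphic for $|\arg\rho|\le\pi/8$ and bounded there by a constant times its mean. Its $j$th Fourier coefficient is therefore at most $Ce^{-2|j|L}$ times the mean. So (1), computed with $\Delta_0$ and the measure $dy$, gives $d_{\mathrm{heat}}=d_0+O(e^{-L})$ and $\tau=O(e^{-L})$.

Now compare $\Delta$ with $\Delta_0$ for $e^{-L}\le|y/y_0|\le e^L$. The ratio of their $k$th weights is $\exp O(e^{-L}\log^2(\xi_ky_0))$. Also
$$|S(\xi_ky)-S(\xi_{k+1}y)|\le C\min(|\xi_ky|^2,|\xi_ky|^{-2}).$$
Hence both series have absolute sum $O(L\sigma^2)$, and their terms with $|\log|\xi_ky||>L/\chi$ contribute $O(Le^{-2L}\sigma^2)$. Thus $\Delta=\Delta_0(1+O(L^3e^{-L}))$ in this range.

The remaining $y$ contribute $O(e^{-L}y_0)$ to $W_0,W_1,W_2$, each of which is comparable to $y_0$. We conclude that, at every point and scale,
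$$d_{\mathrm{heat}}=d_0(r)+O(L^3e^{-L}),\qquad \tau=O(L^3e^{-L}). \tag{4}$$
The same argument proves (4) for any curve $\Gamma$, with its parameter measure, such that
$$|\Gamma(x+y)-\Gamma(x)|^2=\Delta(y)\big(1+O(e^{-L})\big)\quad\text{for all }x,y. \tag{5}$$

### A.2 Reusing Coordinates

Let $\ell=2L/\chi$ and $\omega_j=e^{j\ell}$. Block $j$ consists of the frequencies in $(\omega_{j-1},\omega_j]$. Each block has at most $N=O(L^2)$ frequencies, and $O(e^L)$ blocks have nonzero amplitude.

Work in $\mathbb Re_0\oplus E_0\oplus E_1$ with $E_0,E_1\cong\mathbb C^N$. Place $\phi_j(x)=(a_ke^{i\xi_kx})_{k\in\text{block }j}$ in $E_{j\bmod2}$. The numbers $s_j=(1+\sum_{i\le j}|\phi_i'|^2)^{1/2}$ do not depend on $x$.

Let $R_j(x)$ be the rotation in the plane of $e_0$ and $\phi_j'(x)$ with $s_jR_je_0=s_{j-1}e_0+\phi_j'$, or the identity if $\phi_j=0$. Put $O_j=\cdots R_{j-1}R_j$, so that $\|O_j'\|\le C\omega_j$. Define
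$$\Gamma(x)=xe_0+\sum_jO_{j-2}(x)\phi_j(x).$$
Since $R_{j-1}$ fixes $E_{j\bmod2}$, the maps $O_{j-2}$ and $O_{j-1}$ agree there. Induction gives
$$e_0+\sum_{i\le j}O_{i-2}\phi_i'=s_jO_je_0. \tag{6}$$

To verify (5), choose $j$ with $e^{-\ell/2}<\omega_j|y|\le e^{\ell/2}$. Write $O_*=O_{j-1}(x)$ and split the increment of $\Gamma$ into three parts.

- **The linear term and blocks $i<j$.** We have $|O_{i-2}'\phi_i|\le Ce^{-\ell}|\phi_i'|$, and these errors sum to $O(e^{L-\ell}s_{j-1})$. By (6), and since $|y|s_{j-1}\le\sigma(y)$, the increment is $ys_{j-1}O_*e_0+O(e^{-\ell/2}\sigma(y))$.
- **Blocks $i=j,j+1$.** Freezing the frame at $x$ costs $C\omega_{i-2}|y||\phi_i|$. By (3), $|\phi_i|\le C\sigma(y)\max(1,1/(\omega_{i-1}|y|))$, so the cost is $O(e^{-\ell/2}\sigma(y))$.
- **Blocks $i\ge j+2$.** By (3), their total size is $O(e^{-\chi\ell/2}\sigma(y))$.

Up to $O(e^{-L}\sigma(y))$, the increment is therefore $O_*$ applied to the orthogonal sum
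$$ys_{j-1}e_0+[\phi_j(x+y)-\phi_j(x)]+[\phi_{j+1}(x+y)-\phi_{j+1}(x)].$$
By (2) and (3), this vector has squared length $\Delta(y)(1+O(e^{-L}))$. This proves (5).

### A.3 Passing to a Finite Cloud

The frequencies are rational, so $\Gamma(x)-xe_0$ is periodic. Wrap the $e_0$-axis on a circle whose length is a large multiple of the period. Sample the resulting closed curve at equally spaced parameters.

As the circle grows and the spacing shrinks, the normalized moments $W_j$ converge to those of $\Gamma$, uniformly in the point and on compact ranges of $r$. So on any prescribed compact range of scales, (4) holds for a finite cloud in dimension $4N+2=O(L^2)$.

The function $d_0(r)$ rises from $1$ to $d_*+1$ and returns to $1$. Taking $L=\lfloor c\sqrt n\rfloor$ proves the upper bound of Theorem 1 for large $n$. Small $n$ are absorbed in $C$, because a point next to a large tight cluster shows that $\tau_1(d_*)<\infty$.

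For Theorem 2(1), take $d_*=d$ and $L=\lceil3\log(1/\varepsilon)\rceil$. Rescale so that $d_0(1)=d$, and use $|r\partial_rd_0|\le Ce^{-L}$. ∎

## B Plateaus at Dimension at Most One

From now on, constants never depend on $n$ or $X$. Balls are open.

**Lemma 1.** *Let $0<d\le2$, $U\ge\log(1/\varepsilon)\ge1$ and $\varepsilon U^2\le1$. Suppose $0\in X$, $|d_{\mathrm{heat}}(0,1)-d|\le\varepsilon$, and $|\tau|\le\varepsilon$ on $X$ for $|\log r|\le3U$. Then $\mu$ can be normalized so that*
$$W(y,r)=\sqrt{2\pi}\,r^d\,e^{O(\varepsilon U^2)}\qquad(y\in X,\ |y|\le e^U,\ |\log r|\le U).$$

*Proof.* At $y=0$, integrate (1) twice. This gives the estimate for $|\log r|\le3U$.

At $r=e^{2U}$, the kernels defining $W_0$ and $W_1$ have gradients at most $Cr^{-1}e^{-|z|^2/4r^2}$. Moving the center by $|y|\le\varepsilon r$ thus changes these moments by $O(\varepsilon)W(0,2r)=O(\varepsilon)W(0,r)$. Now integrate (1) twice at $y$, starting from this scale. ∎

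Within this range, away from its ends, we obtain $\mu(B(y,r))\asymp r^d$. The upper bound is immediate. The lower bound follows by taking $A$ large in
$$\int_{|z-y|\ge Ar}e^{-|z-y|^2/2r^2}d\mu(z)\le e^{-3A^2/8}W(y,2r). \tag{7}$$

**Lemma 2.** *Let $0<d\le1$. Let $X_j\ni0$ be clouds in arbitrary dimensions such that $W(y,r)/r^d\to\sqrt{2\pi}$, uniformly for bounded $y\in X_j$ and bounded $\log r$. Then $d=1$. Moreover, after isometric embeddings in $\ell^2$, a subsequence converges locally in Hausdorff distance to a line.*

*Proof.* For fixed $R$ and $\rho$, the mass bounds give $\rho$-nets of $X_j\cap B(0,R)$ of bounded size for large $j$. List finer and finer nets of larger and larger balls, and embed in $\ell^2$ by Gram–Schmidt in this order.

Along a diagonal subsequence, the sets converge to a boundedly compact set $\Sigma$ and the measures to a measure $\mu$ with support $\Sigma$. By (7), the limit has $W(y,r)=\sqrt{2\pi}r^d$ on $\Sigma$. Uniqueness of Laplace transforms gives $\mu(B(y,r))=c_dr^d$, with $c_1=2$.

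Suppose $\Sigma$ contains no nondegenerate continuum. Then it has a nonempty compact, relatively open subset $A$. Since $\Sigma$ is unbounded, we can choose a closest pair $x\in A$, $y\in\Sigma\setminus A$, at distance $\ell>0$. No point of $\Sigma$ is at distance less than $\ell$ from both. Hence
$$\Sigma\cap B(y,\rho)\subset B(x,\ell+\rho)\setminus B(x,\ell)\qquad(0<\rho\le\ell).$$
For $d<1$ this contradicts $\rho^d>(\ell+\rho)^d-\ell^d$.

For $d=1$ both sides have mass $2\rho$ for every $\rho$. This forces $|z-x|=\ell+|z-y|$ for almost every $z\in B(y,\ell)$. So on this ball $\mu$ is twice the length measure on a ray from $y$. Small balls about interior points of the ray then have mass $4\rho$, a contradiction.

Thus $\Sigma$ contains a nondegenerate continuum. This excludes $d<1$, where $\mathcal H^1(\Sigma)=0$. For $d=1$ we use two standard facts (Ambrosio and Tilli, 2004): the identity $\mu(B(y,\rho))=2\rho$ on $\Sigma$ implies $\mathcal H^1|_\Sigma\le\mu$, and a continuum of finite $\mathcal H^1$ measure is arcwise connected.

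At an interior point $y$ of an arc, each half of the arc has length at least $\rho$ in a small ball $B(y,\rho)$. The total is at most $2\rho$, so each half starts with a straight segment. By analyticity, $W(\cdot,r)=\sqrt{2\pi}r$ on the whole line through such a segment. Letting $r\to0$ shows that the line lies in $\Sigma$. Its length accounts for all the mass, so it equals $\Sigma$. ∎

**Proof of Theorem 2(2).** A sequence of counterexamples with $\varepsilon\to0$ would contradict Lemmas 1 and 2, applied with $U=\log(1/\varepsilon)$. ∎

## C The Universal Detection Bound

Let $X\subset\mathbb R^n$ make an $\varepsilon$-quiet transition. We may assume that $\varepsilon$ is small in terms of $a$ and $d_*$. Put
$$L=\log(1/\varepsilon),\qquad\delta=\sqrt\varepsilon,\qquad U=L^3 .$$
Translate and rescale so that $x_0=0$ and $d_{\mathrm{heat}}(0,1)=1+\delta$, with $1$ between $r_1$ and $r_2$. By (1), $|\log r_i|\ge(\delta-\varepsilon)/2\varepsilon>3U$. Lemma 1 gives
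$$W(y,r)=\sqrt{2\pi}\,r^{1+\delta}\big(1+O(\varepsilon L^6)\big)\qquad(y\in X,\ |y|\le e^U,\ |\log r|\le U). \tag{8}$$

Say that $B(y,r)$ is *in range $V$* if $y\in X$, $|y|\le e^V$ and $|\log r|\le V$. Since $\delta U\to0$, Lemma 2 and an argument by contradiction give the following, uniformly as $\varepsilon\to0$.

**(F)** In every ball $B(y,r)$ in range $U/2$, the cloud and some line through $y$ lie within $o(r)$ of each other.

Let $\beta(y,r)$ be the least $b$ such that $X\cap B(y,r)$ lies within $br$ of a line. By (F), the cloud has well-separated points in each such ball. So the best lines of two nested balls of comparable radii differ in direction by at most a constant times the sum of their $\beta$-numbers.

Write $\gamma_s$ for the centered Gaussian density of variance $s$ on $\mathbb R$, and $P_s$ for convolution with it. For a choice of axis, write $x=(x_1,x^\perp)$.

### C.1 Linearization

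Rescale a ball in range $U/4$ to $B(0,1)$, and renormalize $\mu$ so that (8) keeps its form. Let $\sqrt\delta\le\eta\le\eta_0$, where $\eta_0$ is a small constant. Put $R=\log^2(1/\eta)$ and $\omega(u)=u+\sqrt{u+\eta}$. Suppose that
$$|x^\perp-z^\perp|\le\eta\,\omega(|x_1-z_1|)\qquad(x,z\in X\cap B(0,R)). \tag{9}$$
For $u\in\mathbb R$ let $h(u)=z^\perp$, where $z\in X\cap B(0,R)$ has $z_1$ nearest to $u$. Ties are broken by a fixed rule.

**Lemma 3.** *There is a function $f$ with $|f|\le C\eta^2$ such that, for $|u|\le R/4$ and $1\le s\le\sqrt R$,*
$$P_{s-1}f(u)-\frac1{2s}\int\gamma_s(u-v)|h(u)-h(v)|^2dv=\frac\delta2\log s+O(\eta^{11/5}). \tag{10}$$

*Proof.* Apply (F) at radius $\eta$. By (9) the approximating lines are nearly horizontal, so the projected points have gaps at most $\eta$ in $[1-R,R-1]$. Hence $|h(u)-h(v)|\le C\eta\,\omega(|u-v|)$ there, and $|h(u)-h(v)|\le C\eta(1+|u-v|)$ everywhere.

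Let $\nu$ be the projection of $\mu|_{B(0,R)}$ to the axis. By (9) and the upper mass bound, $\nu(I)\le C|I|$ for intervals with $|I|\ge\eta$. For $x\in X$ with $|x|\le3R/4$, and for $\eta\le s\le\sqrt R$, (7) and (8) give
$$P_s\nu(x_1)-\int_{B(0,R)}\gamma_s(x_1-z_1)\big(1-e^{-|x^\perp-z^\perp|^2/2s}\big)d\mu(z)=1+\frac\delta2\log s+O(\eta^3). \tag{11}$$

For $s\le1$ the integral is $O(\eta^2/s)$, by (9). Interpolate linearly across the gaps, using $|(P_s\nu)''|\le C/s$. This gives
$$|P_s\nu-1|\le C\eta^2/s\quad\text{on }[-2R/3,2R/3],\qquad\eta\le s\le1. \tag{12}$$
Set $f=P_{1/2}\big[(P_{1/2}\nu-1)\mathbf 1_{[-R/2,R/2]}\big]$. For $1\le s\le\sqrt R$, the function $P_{s-1}f$ is $C\eta^2$-Lipschitz and equals $P_s\nu-1+O(\eta^3)$ on $[-R/3,R/3]$.

Given $u$, use (11) at the point defining $h(u)$. In the integral, expand the exponential to first order, replace $z^\perp$ by $h(z_1)$, and replace $x_1$ by $u$. With error $O(R^C\eta^{5/2})$, the integral becomes $\int F\,d\nu$, where
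$$F(v)=\gamma_s(u-v)|h(u)-h(v)|^2/2s.$$
The modulus of continuity of $h$ gives $|F-P_\eta F|\le CR^C\eta^{9/4}$. By (12),
$$\int P_\eta F\,d\nu=\int F\,P_\eta\nu=\int F\,dv+O(\eta^3).$$
All errors are $O(\eta^{11/5})$. ∎

**Lemma 4.** *If $2\le T\le\min(R/8,\eta/\sqrt\delta)$, then $\beta(0,1)\le C\eta T^{-1/4}$.*

*Proof.* Let $\rho(u)=\rho_0(u/T)$, where $\rho_0\ge0$ is a fixed smooth function equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
$$E_s=\iint\rho(u)\gamma_s(u-v)|h(u)-h(v)|^2\,du\,dv.$$
Subtracting (10) for $s=1$ and $s=2$ gives
$$2E_1-E_2=4\int(\rho-P_1\rho)f+O(\delta T+\eta^{11/5}T)=O(\eta^2/T).$$
Polarization gives
$$2\int\rho\,|h-P_1h|^2=2E_1-\iint(P_{1/2}\rho)\Big(\frac{v+v'}2\Big)\gamma_2(v-v')|h(v)-h(v')|^2\,dv\,dv' .$$
By symmetry, $E_2$ is the last integral with the weight $(\rho(v)+\rho(v'))/2$ instead. Since $\|\rho''\|_1\le C/T$, the two differ by $O(\eta^2/T)$. Therefore
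$$\int_{-T}^T|h-P_1h|^2\le C\eta^2/T.$$

The function $h-P_1h$ is $O(\eta)$ everywhere. Near the origin it varies by $O(\eta T^{-1/4})$ on intervals of length $T^{-1/2}$. The integral bound then shows that it is $O(\eta T^{-1/4})$ on $[-1,1]$.

Finally, $(P_1h)''$ is the convolution of $h-P_1h$ with the Schwartz function whose Fourier transform is $-\xi^2/(e^{\xi^2/2}-1)$. So $(P_1h)''=O(\eta T^{-1/2})$ on $[-1,1]$, and $h$ is within $O(\eta T^{-1/4})$ of an affine function there. The points of $X$ lie within $\eta^{3/2}$ of its graph. ∎

### C.2 The Transverse Displacement

Suppose $\beta\le b$ in range $V$, where $2L\le V\le U/4$, $b$ is small, and $b\ge\sqrt\delta\log^5L$. Rescale a ball in range $V-L$, and take the direction of its best line as the axis.

By chaining, the best line of $B(x,\ell)$ has slope at most $Cb(\log R+|\log\ell|)$ for $|x|\le R$ and $\eta\le\ell\le4R$. Taking $\ell=2\max(|x-z|,\eta)$ proves (9) with $\eta=Cb\log\log(1/b)$. Lemma 4 with $T=(C'\log\log(1/b))^4$ then gives $\beta\le b/2$ in range $V-L$.

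Start from (F) and repeat this at most $L$ times. We obtain
$$\beta\le\sqrt\delta\,\log^5L\quad\text{in range }10L .$$

Now fix the axis given by $B(0,2)$. For $|u|\le1$ let $H(u)=z^\perp/\sqrt\delta$, where $z\in X\cap B(0,2)$ has $z_1$ nearest to $u$. Extend $H$ by constants. Chaining down to radius $\varepsilon^2$, and using (F) at that radius, gives two properties.

- **(H1)** $|H(u)-H(v)|\le L^2(|u-v|+\varepsilon^2)$ for all $u,v$.
- **(H2)** On each interval of length $r\ge\varepsilon$ in $[-1,1]$, $H$ is within $Cr\log^5L$ of an affine function.

For $|u_0|\le1/2$ and $L^3\le\lambda\le1/\varepsilon$, put $H_*(u)=\lambda\big(H(u_0+u/\lambda)-H(u_0)\big)$. The same chaining shows that (9) holds at radius $1/\lambda$ about the point defining $H(u_0)$, with the fixed axis and $\eta=L^2\sqrt\delta$. Multiply (10) by $2s/\delta$. For a function $f$ with $|f|\le CL^4$, this gives
$$2H_*\cdot P_sH_*=s\log s+|H_*|^2+P_s|H_*|^2-2sP_{s-1}f+O(\varepsilon^{1/25}) \tag{13}$$
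for $|u|\le L$ and $1\le s\le L/5$.

### C.3 Frequency Localization

Put $M=L^{1-a}$, and let $J\ge16$ be an absolute constant chosen below. We write $O(L^{-\infty})$ for a quantity that is $O(L^{-j})$ for every $j$. The operator $p(D)$ is the Fourier multiplier with symbol $p$, and $p_\lambda H=\lambda\,p(D/\lambda)H$. Dot products are bilinear.

Call $p$ *admissible* if it is real and even, is supported in $2\le|\xi|\le5J$, and satisfies $|p^{(j)}|\le C_jM^{j+1}$. Put $c_p=\int p(\xi)|\xi|^{-3}d\xi$.

Fix three functions:

- $\varphi\in C_c^\infty(3,4)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[3.25,3.75]$;
- a real even $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$, equal to $1$ for $1/2\le|\xi|\le6J$;
- a Schwartz function $\rho$, with $\hat\rho=1$ on $[-1,1]$ and $\hat\rho=0$ outside $[-3/2,3/2]$.

Set $G_\lambda=\varphi_\lambda H$ and $g(x)=(\psi_\lambda H)(x/\lambda)$. These filters annihilate affine functions. By (H1) and (H2), the functions $G_\lambda$, $G_\lambda'/\lambda$ and $\psi_\lambda H$ are $O(\log^5L)$ on $[-1/2,1/2]$ and $O(L^2)$ everywhere.

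**Lemma 5.** *Let $p$ be admissible and $\varepsilon^{-1/100}\le\lambda\le1/\varepsilon$.*

*(i) For $|x|\le\lambda/2$,* $\ \rho*(g\cdot p(D)g)(x)=c_p+O(L^{-\infty})$.

*(ii) For $|u_0|\le1/2$ and $1\le\Lambda\le\varepsilon^{-1/100}$,* $\ |G_{\Lambda\lambda}(u_0)\cdot p_\lambda H(u_0)|\le L^C/\Lambda+O(L^{-\infty})$.

*Proof.* In the variable $z=e^{-\xi^2/2}$, the function $p/(z^2(1-z))$ is supported in a fixed compact subset of $(0,1)$. Its $j$th derivative is $O(M^{j+1})$, so its $k$th Chebyshev coefficient on $[-1,1]$ is $O_j(M^{j+1}k^{-j})$.

Truncate the Chebyshev series at degree $\lfloor L/200\rfloor$ and multiply by $z^2(1-z)$. This gives a polynomial $Q(z)=\sum_sb_sz^s$ with $Q(1)=0$ and
$$\sum_s|b_s|\le L^C3^{L/200}\le\varepsilon^{-1/100}.$$
As functions of $\xi$, both $Q-p$ and $Q'-dp/dz$ are $O(L^{-\infty})$ in every Schwartz seminorm. Summing (13) against $b_s/2$ gives, for $|u|\le L$,
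$$H_*\cdot Q(P_1)H_*=\tfrac12\sum_sb_s\,s\log s+\tfrac12Q(P_1)|H_*|^2-Q'(P_1)f+O(\varepsilon^{3/100}). \tag{14}$$

For an absolute constant $c'$ we have $\frac12s\log s=\int\gamma_s(r)r^2(\log|r|-c')\,dr$. Away from the origin, the Fourier transform of $r^2(\log|r|-c')$ is $2\pi|\xi|^{-3}$. So the constant term in (14) is $c_p+O(L^{-\infty})$.

For (i), take $u_0=x/\lambda$, convolve (14) with $\rho$, and evaluate at $0$. The displayed functions are bounded by $L^C(1+u^2)$, so the region $|u|>L$ is negligible. The terms involving $|H_*|^2$ and $f$ contribute $O(L^{-\infty})$, because $\hat\rho$ vanishes on the support of $p$. In $\rho*(H_*\cdot p(D)H_*)$, only frequencies of $H_*$ at which $\psi=1$ contribute. This proves (i).

For (ii), let $Y=Q(P_1)H_*$. Both $Y$ and the right side of (14), without its error term, have $C^2$ norm at most $L^C$ on $[-1,1]$. Also $|H_*(u)|\le L^2(|u|+\varepsilon)$. Hence, for all $u$,
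$$H_*(u)\cdot Y(0)=\text{an affine function of }u+O(L^Cu^2+\varepsilon^{3/100}).$$
Apply $\Lambda\varphi(D/\Lambda)$ at $u=0$, and use $Y(0)=p_\lambda H(u_0)+O(L^{-\infty})$. ∎

### C.4 Many Directions in One Octave

Let $\theta\ge0$ be smooth, even, nonincreasing on $[0,\infty)$ and supported in $[-1/2,1/2]$, with $\int\theta=1$. Put $w=\hat\theta$, so that $w\ge1/2$ on $[-2,2]$. With $I=[-1/4,1/4]$ and $G_\lambda^\circ=G_\lambda\mathbf 1_I$, define
$$\Pi_\lambda(r)=\int\big|G^\circ_\lambda(u)\cdot\overline{G^\circ_\lambda(u-r/\lambda)}\big|^2du,\qquad \Phi_\lambda(M)=\frac1M\int\Pi_\lambda(r)\,w(r/M)^2\,dr .$$
The function $\Pi_\lambda$ is an autocorrelation of the matrix function $G_\lambda^\circ G_\lambda^{\circ*}$, so $\hat\Pi_\lambda\ge0$. Therefore
$$\Phi_\lambda(M)=\int\hat\Pi_\lambda(\xi)\,(\theta*\theta)(M\xi)\,d\xi$$
is nonincreasing in $M$.

**Lemma 6.** *For $\varepsilon^{-1/100}\le\lambda\le\varepsilon^{-1/50}$, we have $\Phi_\lambda(M)\le C/M$.*

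*Proof.* We show, for $\varepsilon^{-1/100}\le\lambda\le\varepsilon^{-1/2}$, that
$$\Phi_\lambda(M)\le C_0J^{-4}\Phi_{J\lambda}(JM)+C/M. \tag{15}$$
Here $C_0$ denotes constants independent of $J$.

Let $e$ be the indicator of $\lambda I$ and put $\tilde g=eg$. Filtering and truncating commute up to an error of size $L^C$ that decays rapidly beyond distance $L$ from the endpoints. Such errors contribute $O(L^C)$ to the integrals below. This is negligible, since $\lambda\ge e^{L/100}$.

Define
$$K_k(r)=\int\tilde g(x)\cdot\tilde g(x-r)\,e^{-ikx}dx,\qquad Z_k(\zeta)=\frac1{2\pi}\int K_k(r)\,w(r/M)\,e^{-i\zeta r}dr .$$
By Plancherel, $\int|K_k(r)|^2dk\le C\lambda\log^{20}L$ for every $r$. The Fourier transform of $K_k$ in $r$ is $\hat{\tilde g}(\xi+k)\cdot\overline{\hat{\tilde g}(\xi)}$, and $Z_k(\zeta)$ is an average of it over $|\xi-\zeta|\le1/M$.

*Step 1: $Z_k$ is almost antiperiodic.* For $3\le\zeta\le4J$ take
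$$p(\xi)=M\theta(M(\xi-\zeta))+M\theta(M(\xi+\zeta)).$$
Since $K_k(-r)=e^{ikr}K_k(r)$, the Fourier transform of $\tilde g\cdot p(D)\tilde g$ at $k$ is $Z_k(\zeta)+Z_k(\zeta-k)$. Lemma 5(i) and Plancherel give
$$\int_{|k|\le1}\big|Z_k(\zeta)+Z_k(\zeta-k)-c_p\hat e(k)\big|^2dk=\lambda\,O(L^{-\infty}),\qquad|c_p|\le1. \tag{16}$$

*Step 2: transport to higher frequency.* On $|k|\le M^{-3}$, the $L^2(dk)$ norm of $Z_k(\zeta)-Z_k(\zeta-k)$ is at most $CM^{-1}\sqrt\lambda\log^{10}L$. Thus (16) gives $\int_{|k|\le M^{-3}}|Z_k(\zeta)|^2dk\le C\lambda$.

On $M^{-3}<|k|\le1$ the term $c_p\hat e$ can be dropped from (16), because $|\hat e(k)|\le2/|k|$. For each such $k$, at most $4JM^3$ shifts by $|k|$ move $[3,4]$ into $I_J=[3.5J,3.5J+2]$. Telescoping costs only a power of $M$ in the error, so
$$\int_{|k|\le1}\int_3^4|Z_k|^2\,d\zeta\,dk\le2\int_{|k|\le1}\int_{I_J}|Z_k|^2\,d\zeta\,dk+C\lambda. \tag{17}$$

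*Step 3: the left side of (17).* Replacing $\tilde g$ by $\varphi(D)\tilde g$, and conjugating the second factor, replaces $K_k$ by $m_k(D)K_k$. Here $m_k(\xi)=\varphi(\xi+k)\varphi(\xi)$ vanishes unless $|k|\le1$ and $\xi\in[3,4]$.

The kernels of $m_k(D)$ are uniformly Schwartz, and
$$\|w(\cdot/M)-w((\cdot-v)/M)\|_2\le C|v|/\sqrt M.$$
By Minkowski's inequality, commuting $m_k(D)$ with $w(r/M)$ produces an error of squared $L^2(dk\,dr)$ norm at most $C\lambda M^{-1}\log^{20}L\le C\lambda$. Hence
$$\lambda M\,\Phi_\lambda(M)\le C_0\int_{|k|\le1}\int_3^4|Z_k|^2\,d\zeta\,dk+C\lambda .$$

*Step 4: the right side of (17).* For $|k|\le1$ and $\zeta\in I_J$, the value $Z_k(\zeta)$ is unchanged when $\tilde g$ is replaced in the same way by $\varphi(D/J)\tilde g$. Moreover, $\varphi(D/J)g(x)=J^{-1}G_{J\lambda}(x/\lambda)$. Plancherel gives
$$\int_{|k|\le1}\int_{I_J}|Z_k|^2\,d\zeta\,dk\le C_0J^{-4}\lambda M\,\Phi_{J\lambda}(JM)+C\lambda .$$

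This proves (15). Choose $J$ so that $C_0J^{-4}\le1/2$ in (15). By monotonicity, $\Phi_\lambda(M)\le\frac12\Phi_{J\lambda}(M)+C/M$. Iterate $\lceil2\log_2L\rceil$ times and finish with the trivial bound $\Phi\le C\log^{20}L$. ∎

### C.5 Counting Dimensions

For $u\in I$ and $0\le r\le M$, define the real vectors
$$V_\lambda(u,r)=\operatorname{Re}\big[G_\lambda(u+r/\lambda)+G_\lambda(u-r/\lambda)\big].$$
They equal $p_\lambda H(u)$ for the admissible symbol $p(\xi)=\varphi(|\xi|)\cos(r\xi)$. Form the positive semidefinite matrices
$$S_\lambda(u)=\frac1M\int_0^MV_\lambda(u,r)V_\lambda(u,r)^{\top}dr .$$
They have three properties for $\lambda,\lambda'\in[\varepsilon^{-1/100},\varepsilon^{-1/50}]$.

**Large trace.** The operator $p(D)$ is self-adjoint, and $p^2$ is admissible. Integrating Lemma 5(i) for $p^2$ gives $\int_I|V_\lambda|^2du=\frac12c_{p^2}+o(1)$. The average of $c_{p^2}$ over $r$ tends to $\int\varphi^2\xi^{-3}d\xi>0$. So
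$$\int_I\operatorname{tr}S_\lambda\,du\ge c.$$

**Small Frobenius norm.** In the positive semidefinite order,
$$S_\lambda(u)\preceq\frac2M\operatorname{Re}\int_{-M}^M(G_\lambda G_\lambda^*)(u+r/\lambda)\,dr.$$
Lemma 6 therefore gives
$$\int_I\operatorname{tr}(S_\lambda^2)\,du\le C\Phi_\lambda(M)+L^C/\lambda\le C/M .$$

**Orthogonality across scales.** Let $\lambda'\ge L^{C_1}\lambda$, with $C_1$ a large constant. Apply Lemma 5(ii) at $u_0=u\pm r'/\lambda'$, where $0\le r'\le M$. Moving the base point of $V_\lambda$ from $u_0$ to $u$ changes it by at most $L^C\lambda/\lambda'$. Hence $|V_\lambda(u,r)\cdot V_{\lambda'}(u,r')|\le L^{-5}$, and
$$\operatorname{tr}(S_\lambda S_{\lambda'})\le L^{-10}.$$

Choose $N\asymp L/\log L$ frequencies in the allowed range, with consecutive ratios $L^{C_1}$. Let $\mathcal S$ be the sum of their matrices. It has rank at most $n$, so $(\operatorname{tr}\mathcal S)^2\le n\operatorname{tr}(\mathcal S^2)$. Integrating over $I$ gives
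$$cN^2\le n\Big(\frac{CN}M+N^2L^{-10}\Big).$$
Therefore
$$n\ge cNM\ge\frac{c\,L^{2-a}}{\log L}.$$
Since $(2-a)(1/2+a)>1$, it follows that $\log(1/\varepsilon)=L\le Cn^{1/2+a}$. This is the lower bound of Theorem 1. ∎
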